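# Random Bits versus Gradient Precision in Nonconvex SGD with Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much randomness is needed to find an approximately stationary point of an average of $n$ smooth nonconvex functions. Let $\kappa=L\Delta/\varepsilon$, where $L$ is the smoothness constant, $\Delta$ the initial gap and $\varepsilon$ the tolerance. Gradient descent uses $O(n\kappa)$ component gradients, while PAGE uses $O(n+\sqrt n\,\kappa)$ and draws a new batch at every step. Could a method obtain this speedup from a short seed by choosing components according to the gradients it has seen? We show that it cannot if it must tolerate even polynomially small gradient errors. Suppose the errors are adversarial and at most $2^{-b}\sqrt\varepsilon$, with $b$ between order $\log\log\log n$ and order $\log n$. Then
$$\Theta(\kappa\log n/b)$$
random bits are necessary and sufficient for the optimal complexity. The lower bound holds for every algorithm and applies to every polynomial speedup over gradient descent. It persists under polynomially small Hessian variance. With exact gradients the answer is $\Theta(\kappa)$ for all adaptive samplings whose law depends continuously on the problem.

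## 1 Introduction

Optimal methods for large finite sums rely on sampling. Tyurin, Sun, Burlachenko and Richtárik [1] showed that the sampling rule of PAGE can be almost any unbiased rule satisfying a variance bound, their weighted $AB$ inequality. Their proof applies this bound at every iteration, conditionally on the past, so it uses a steady supply of new randomness. We determine how much of that supply is needed.

### 1.1 Nonconvex finite sums

The problem is
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}.\tag{1}$$
We seek $\hat x$ with $\mathrm E\|\nabla f(\hat x)\|^2\le\varepsilon$. We count two resources: component queries and random bits.

### 1.2 Related work

**The two extremes.** With unlimited randomness, SPIDER and PAGE [2, 3] use $O(n+\sqrt n\,\kappa)$ queries. Peng, Tang and Jia [4] proved this optimal even for individually smooth components. In [1] the bound is refined to
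$$O\big(n+(1+\omega\sqrt n)\kappa\big)\tag{2}$$
when the Hessian variance [5] is at most $\omega L$. Deterministic algorithms, in contrast, gain nothing from the finite-sum structure [6]. These results leave open what a limited number of random bits can do.

**Saving randomness.** The closest work is by Jin, Karmarkar, Sidford and Wang [7]. They reuse the same samples across all subproblems of convex variance-reduced methods, protecting the samples with added noise. Hoza and Klivans [8] save random bits across adaptively chosen estimation tasks. Neither gives a lower bound on the randomness needed for (1). The effect of inexact oracles on reproducibility in convex optimization is studied in [9].

**The difficulty.** The objective is fixed before the seed is drawn, so one objective must defeat many seeds. The usual remedy is a random objective. Here that is not enough, because an adaptive algorithm can extract random bits from the objective's gradients.

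**Our goal.** We want matching bounds on the number of random bits, with no restriction on how components are selected.

### 1.3 Summary of contributions

- We prove a trade-off between queries, random bits and gradient precision for **every** algorithm (Theorem 1).
- We give a method with complexity (2) whose number of random bits matches the lower bound up to a constant factor (Theorem 2 and Corollary 1).
- For exact gradients, we prove a tight bound for continuous adaptive samplings (Theorem 3).

**Table 1.** Sampling entropy needed for complexity (2). The parameter ranges are given in Corollary 1 and Section 4.

| Gradient error | Algorithms | Bits |
|---|---|---|
| $2^{-b}\sqrt\varepsilon$, $b=O(\log n)$ | all | $\Theta(\kappa\log n/b)$ |
| $n^{-\Theta(1)}\sqrt\varepsilon$ | all | $\Theta(\kappa)$ |
| none | continuous sampling | $\Theta(\kappa)$ |

## 2 Assumptions

Throughout, $n\ge2$, $0<\omega\le1$ and $\kappa:=L\Delta/\varepsilon\ge1$. Logarithms are in base 2. The letters $c,C$ denote positive absolute constants that may change from line to line.

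**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Hessian variance).** For all $x,y$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2-\|\nabla f(x)-\nabla f(y)\|^2\le\omega^2L^2\|x-y\|^2 .$$

A problem satisfying these assumptions, in any dimension, is *admissible*. For $\omega=1$, Assumption 3 follows from Assumption 2.

### 2.1 Oracles and algorithms

**Definition 1.** An *$\eta$-oracle* answers a query $(i,x)$ with $\nabla f_i(x)$ up to Euclidean error $\eta\sqrt\varepsilon$, and with $f_i(x)$ up to error $\eta\varepsilon/L$. Its reply is a deterministic function of the current and earlier queries.

The oracle does not see the algorithm's coins. An algorithm makes $N$ queries and returns $\hat x$. Each index, each query point and the output may be any measurable function of the coins and the earlier replies. The algorithm is *$\eta$-reliable* if $\mathrm E\|\nabla f(\hat x)\|^2\le\varepsilon$ for every admissible problem and every $\eta$-oracle.

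### 2.2 Measuring randomness

**Definition 2.** The *sampling entropy* $\mathsf H$ is the supremum, over admissible problems and $\eta$-oracles, of the Shannon entropy of the index sequence $I=(i_1,\dots,i_N)$.

An algorithm that tosses at most $R$ fair coins in expectation has $\mathsf H\le R$, since $I$ is a function of the tosses. We prove lower bounds on $\mathsf H$, so randomness that does not affect the indices is free. Our upper bound counts all tosses.

## 3 The Randomness Needed by Optimal SGD

### 3.1 A lower bound for every algorithm

**Theorem 1.** Let $0<\eta\le1/2$, $b=\log(1/\eta)$ and $\kappa\ge Cb$. Every $\eta$-reliable algorithm satisfies
$$\mathsf H\ \ge\ \frac{\kappa}{Cb}\,\log\frac{\omega^2n\kappa}{CbN}.$$

For $\omega=1$, an algorithm with $R$ random bits therefore needs
$$N\ge\frac{n\kappa}{Cb}\,2^{-CbR/\kappa}$$
queries. At any polynomial precision, $R=o(\kappa)$ forces $N\ge n^{1-o(1)}\kappa$.

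The idea of the proof is as follows. When the oracle reveals a new descent direction, it tilts that direction by an angle of order $\eta$. The tilt encodes the indices queried so far. The objective enlarges this angle to a right angle, using up only $O(b\varepsilon/L)$ of the gap, and its gradients give no way of undoing the tilt. Different histories thus enter different branches. In each branch, the components that the algorithm is likely to query next reveal nothing. The algorithm must either make many queries or make an unlikely choice, and this happens $\Omega(\kappa/b)$ times.

### 3.2 A matching method

We may assume $\omega\ge n^{-1/2}$, since raising $\omega$ to this value does not change (2). Define the following parameters.

- $M$ is the least power of two with $M\ge\sqrt n/\omega$.
- $k$ is the largest power of two with $3^k\le\min\{n^{1/4},\eta^{-1/2}\}$, or $k=1$ if there is none.
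- $m_l=\max\{k,\ M2^{-(2^l+3l-1)}\}$, and $J$ is the first $l\ge0$ with $m_l=k$.
- $\tau_l=\lceil128\cdot4^l\omega^2m_l^2\rceil$ for $l<J$, and $\tau=\lceil128\,\omega\sqrt n\rceil$.

Write $\nabla f_S$ for the average gradient over a batch $S$. Batches are drawn by Fact 1 of Appendix A, at a cost of $O(\log n)$ bits each.

> **Algorithm 1.** Set $x^0=0$ and $T=\lceil8\kappa\rceil$. For $t=0,\dots,T-1$, put $t_l=m_l\lfloor t/m_l\rfloor$ and compute, from the oracle's replies,
> $$g^t=\nabla f(x^{t_0})+\sum_{l<J}\big[\nabla f_{S_l}(x^{t_{l+1}})-\nabla f_{S_l}(x^{t_l})\big]+\big[\nabla f_S(x^t)-\nabla f_S(x^{t_J})\big],$$
> $$x^{t+1}=x^t-\frac{g^t}{2L}.$$
> The batch $S_l$ has size $\tau_l$ and is redrawn when $t_{l+1}$ changes. The batch $S$ has size $\tau$ and is drawn at the start of each block of $k$ steps. Each term is stored until one of its time arguments changes. A bracket whose two times coincide is set to zero without queries. Return a uniformly chosen point among $x^0,\dots,x^{T-1}$.

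The nested estimator follows Zhou, Xu and Gu [10]. The saving comes from keeping $S$ for $k$ steps. The last bracket is then biased, but the bias needs more than $k$ steps to become harmful.

**Theorem 2.** Let $0\le\eta\le c/\log\log(4n)$, and let $b=\log(1/\eta)$, with $b=\infty$ for $\eta=0$. Algorithm 1 is $\eta$-reliable and has complexity (2). Its expected number of coin tosses is
$$O\Big(\log n+\frac{\kappa\log n}{\min\{b,\log n\}}\Big).$$

**Corollary 1.** Fix $\alpha\in(0,1/2]$ and $\beta>0$. Suppose that $n$ is large and
$$\omega\ge n^{-1/2+\alpha},\qquad \kappa\ge\sqrt n/\omega,\qquad n^{-\beta}\le\eta\le c/\log\log(4n).$$
Among $\eta$-reliable algorithms with complexity (2), the least sampling entropy and the least expected number of coin tosses are both
$$\Theta\Big(\frac{L\Delta}{\varepsilon}\cdot\frac{\log n}{\log(1/\eta)}\Big).$$

*Proof.* Here $N=O(\omega\sqrt n\,\kappa)$ and $b\le\beta\log n$. The argument of the logarithm in Theorem 1 is therefore at least $n^{\alpha/2}$ for large $n$. Theorem 2 gives the upper bound. ∎

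### 3.3 The role of the Hessian variance

A small Hessian variance lowers the complexity (2) by a polynomial factor. In the range of Corollary 1 it does not change the order of the number of random bits. Accepting a slower method does not help either: for $\omega=1$, Theorem 1 gives the same order of bits for every complexity $N\le n^{1-\alpha}\kappa$.

## 4 Exact Gradients: Continuous Adaptive Samplings

The bound of Theorem 1 weakens as $\eta\to0$. We now show that, for a broad class of adaptive samplings, precision beyond $O(\log n)$ bits brings no further saving. In this section $\omega=1$ and $\eta=0$.

**Definition 3.** An algorithm has *continuous sampling* if for every $\gamma>0$ there is $\theta>0$ with the following property in every dimension. If the component values and gradients of two admissible problems differ everywhere by at most $\theta$, then the two laws of $I$ are within total variation distance $\gamma$.

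This covers every sampling drawn independently of the problem. It also covers adaptive importance sampling whenever the query points and sampling probabilities are Lipschitz functions of earlier gradients, with dimension-free constants.

**Theorem 3.** Let $\kappa\ge C\log n$. Every $0$-reliable algorithm with continuous sampling satisfies
$$\mathsf H\ \ge\ \frac{\kappa}{C\log n}\,\log\frac{n\kappa}{CN\log n}.$$

Thus $N\le n^{1-\alpha}\kappa$ requires $\mathsf H=\Omega(\kappa)$ for large $n$. Algorithm 1 attains the optimal complexity with $\mathsf H=O(\kappa)$.

## 5 What Remains Open

The theorems do not cover an algorithm that both needs superpolynomial precision and samples discontinuously. That case appears related to finding a one in a dense string pseudodeterministically [11]. Theorem 1 uses errors that depend on earlier indices, and both lower bounds use very high dimension.

## A Auxiliary Facts

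**Fact 1.** For $s\le513n$, a batch of $s$ indices can be drawn with $O(\log n)$ expected coin tosses so that the following holds. For any vectors $a_i$ with mean $\bar a$, the batch mean is unbiased and has variance at most $\frac2s\cdot\frac1n\sum_i\|a_i-\bar a\|^2$.

This is the $AB$ inequality of [1] with $A=B=2/s$, obtained from the standard pairwise independent construction.

*Proof.* Take a prime $p\in[513n^2,1026n^2]$. Draw independent uniform $u\in\mathbb Z_n$ and $v,v'\in\mathbb Z_p$. The $j$-th index is $u+((vj+v')\bmod p)$, reduced modulo $n$. Each index is uniform. Given $u$, two different entries of the batch are independent, and each takes every value with probability within $1/p$ of $1/n$. Hence each cross term in the variance is at most
$$\Big(\frac1p\sum_i\|a_i-\bar a\|\Big)^2\le\frac{n^2}{p^2}\cdot\frac1n\sum_i\|a_i-\bar a\|^2 .$$
Finally, $n^2/p^2\le1/s$. ∎

**Fact 2.** Let $P,P'$ be laws on a finite set, within total variation distance $1/16$. Suppose $P(I)\le2^{-s}$ for all $I\in\mathcal L$, and $P'(\mathcal L)\ge5/8$. Then $P'$ has entropy at least $(s-1)/2$.

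*Proof.* On $\mathcal L'=\{I\in\mathcal L:P'(I)>2^{1-s}\}$ we have $P'\le2(P'-P)$, so $P'(\mathcal L')\le1/8$. Thus $-\log P'(I)\ge s-1$ with probability at least $1/2$. ∎

## B The Hard Problems

We use the random isometries and bounded radial map of Carmon et al. [12]. Objectives whose iterates carry information about the sample also occur in generalization lower bounds, such as [13].

### B.1 Keys

Fix integers $D,K,Q\ge1$ and a finite alphabet $\Sigma$ with $|\Sigma|\ge Q$. A *node* is a word over $\Sigma$ of length at most $D$. The empty word is the root, and words shorter than $D$ are *internal*. For $0\le k\le K$ put
$$M_k=(3/2)^{K-k},\qquad \lambda_k=(M_k-1)/Q .$$
We always choose $K$ so that $\lambda_0\ge1$.

For each internal node $\nu$ and each $k$, take a Euclidean *block* with a basis of *keys* $p^k_{\nu a}$, $a\in\Sigma$, satisfying
$$\langle p^k_{\nu a},p^k_{\nu a'}\rangle=\mathbf 1[a=a']+\lambda_k .$$
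Different blocks are orthogonal. Group the blocks by $(|\nu|,k)$, in lexicographic order, into *levels* $1,\dots,T$, where $T=D(K+1)$. A subscript $t$ denotes the component in level $t$.

Put $e_{\nu a}=p^K_{\nu a}$. These vectors are orthonormal, since $\lambda_K=0$. Put $\hat p_{\nu a}=p^0_{\nu a}/\|p^0_{\nu a}\|$. Then
$$\langle\hat p_{\nu a},\hat p_{\nu a'}\rangle\ge\tfrac12,\qquad \|\hat p_{\nu a}-\hat p_{\nu a'}\|\le\sqrt{2/\lambda_0}.\tag{3}$$

Let $\epsilon_0\le1$ be a small absolute constant, fixed in Lemma 4. Let $w$ be the vector with $\langle w,p\rangle=\delta$ for every key $p$, where $\delta\in(0,1/2]$ is so small that $\|w\|\le\epsilon_0$. Put $\delta'=\delta/(2M_0^2)$.

### B.2 Amplifiers

Fix an internal node $\nu$ and $k<K$. Abbreviate $p_a=p^k_{\nu a}$, $p'_a=p^{k+1}_{\nu a}$ and $M=M_k$. For $\alpha,\beta\in\mathbb R^\Sigma$, write $u=\sum_a\alpha_a$, $v=\sum_a\beta_a$ and
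$$q(\alpha,\beta)=\|\alpha\|^2+\|\beta\|^2+\frac MQ\big(u^2+v^2+(u+v)^2\big).$$
The *amplifier* is
$$\phi_{\nu,k}(z)=\max_{\alpha,\beta\ge0}\Big\{\sum_a\alpha_a\langle p_a+p_a',z\rangle+\sum_a\beta_a\langle p_a,z\rangle-\tfrac12q(\alpha,\beta)\Big\}.$$
The next lemma says that it passes known keys to the next level without revealing other keys, even nearly parallel ones.

**Lemma 1.** Let $(\alpha,\beta)$ denote the maximizer.

(a) The gradient $\nabla\phi_{\nu,k}=\sum_a(\alpha_a+\beta_a)p_a+\sum_a\alpha_ap_a'$ is 3-Lipschitz and vanishes at $0$.

(b) Let $W\subseteq\Sigma$ with $|W|\le Q$. Suppose the components of $z$ in the two blocks are $\sum_{a\in W}c_ap_a$ and $\sum_{a\in W}c'_ap'_a$. Then the maximizers at $z$ and at $z-w$ are supported on $W$. Moreover, suppose $\|y\|<\delta'$ and $y\perp p_a,p'_a$ for all $a\in W$. Then the maximizer and the value at $z-w+y$ equal those at $z-w$.

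(c) If in addition all $c_a,c'_a\ge0$, then the maximizer at $z$ satisfies $\|\sum_a\alpha_ap'_a\|\ge\frac16\|\sum_ac_ap_a\|$.

*Proof.* Define the Hilbert norm $|\alpha|^2=\|\alpha\|^2+\frac MQ(\sum_a\alpha_a)^2$.

(a) The maximizer is unique, which gives the gradient formula. Call its right side $\mathcal P(\alpha,\beta)$. For all real $\alpha,\beta$,
$$\|\mathcal P(\alpha,\beta)\|^2\le3|\alpha|^2+2|\beta|^2\le3q(\alpha,\beta).$$
Let $\chi$ be the difference of the maximizers at $z$ and $z'$. Their optimality conditions give $q(\chi)\le\langle z-z',\mathcal P\chi\rangle$. Hence $\|\mathcal P\chi\|\le3\|z-z'\|$.

(b) Let $\sigma_a,\sigma'_a$ be the inner products of the argument with $p_a,p'_a$. The maximizer is characterized by
$$\alpha_a=(\sigma_a+\sigma'_a-\theta)_+,\qquad\beta_a=(\sigma_a-\tilde\theta)_+,\qquad \theta=\tfrac MQ(2u+v),\qquad\tilde\theta=\tfrac MQ(u+2v).\tag{4}$$
Take the argument $z-w$, and choose a set of exactly $Q$ letters containing $W$. Let $X$ and $X'$ be the sums of $\sigma_a$ and $\sigma'_a$ over this set. By (4),
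$$X\le v+Q\tilde\theta,\qquad X+X'\le u+Q\theta .$$
We have $X=M\sum_a c_a-Q\delta$, and similarly for $X'$ with $2M/3$ in place of $M$. So for $a\notin W$,
$$Q\sigma_a=\Big(1-\frac1M\Big)X-\frac{Q\delta}M,\qquad Q\sigma'_a\le\Big(1-\frac3{2M}\Big)X'.$$
Since $M\ge3/2$,
$$\Big(1-\frac1M\Big)X\le v+Q\tilde\theta-(u+2v)\le Q\tilde\theta$$
and
$$\Big(1-\frac3{2M}\Big)(X+X')+\frac X{2M}\le u+Q\theta-\frac32(2u+v)+\frac v{2M}+\frac{u+2v}2\le Q\theta .$$
Therefore every $a\notin W$ satisfies
$$\sigma_a\le\tilde\theta-\delta/M,\qquad \sigma_a+\sigma'_a\le\theta-\delta/M,$$
and so $\alpha_a=\beta_a=0$. The same calculation with $\delta=0$ treats the argument $z$.

Adding $y$ does not change $\sigma_a,\sigma'_a$ for $a\in W$. For other letters it changes $\sigma_a$ and $\sigma_a+\sigma'_a$ by at most $\delta'\sqrt{2M_0}\le\delta/M$. So the same pair $(\alpha,\beta)$ solves (4), with the same value.

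(c) Now $\sigma'_a\ge0$. Whenever $\beta_a>0$, (4) gives $\beta_a+\frac MQv\le\alpha_a+\frac MQu$. Multiply by $\beta_a$, sum, and apply Cauchy–Schwarz to get $|\beta|\le|\alpha|$. By (b), $u^2\le Q\|\alpha\|^2$, so $|\alpha|^2\le\frac52\|\sum_a\alpha_ap'_a\|^2$. Optimality under rescaling of $(\alpha,\beta)$ gives $2\phi_{\nu,k}(z)=q(\alpha,\beta)$. Hence
$$2\phi_{\nu,k}(z)\le6|\alpha|^2\le15\Big\|\sum_a\alpha_ap'_a\Big\|^2 .$$

For a lower bound, put $r=\|\sum_a c_ap_a\|$. Since $|W|\le Q$, we have $q(c,c)\le8r^2$. The feasible choice $\alpha=\beta=c/4$ gives $\phi_{\nu,k}(z)\ge r^2/2-r^2/4$. Thus $\|\sum_a\alpha_ap'_a\|^2\ge r^2/30$. ∎

### B.3 Component functions

A *pattern* $\pi$ consists of letters $a_1,\dots,a_D$ and a weight $\xi_\nu\in[0,1]$ for each internal node. The *relay* at $\nu$ is
$$\psi_\nu(z)=\tfrac12\big(\langle e_\nu,z\rangle+\langle\hat p_{\nu a_{|\nu|+1}},z\rangle\big)_+^2 ,$$
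where $\langle e_\nu,z\rangle$ is replaced by $1$ at the root. Put
$$G_\pi=\sum_{\nu,k}\phi_{\nu,k}+\sum_\nu\xi_\nu\psi_\nu .$$
Its gradient is always a nonnegative combination of keys.

Let $U_t$ be a linear isometry from level $t$ into $\mathbb R^d$, and let $\rho(x)=x/\sqrt{1+\|x\|^2}$. For $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$ define
$$Z(x)=\big(U_t^\top\rho(x_t)\big)_{t\le T},\qquad F_\pi(x)=\tfrac12\|x\|^2-48\,G_\pi(Z(x)-w).$$

**Lemma 2.** There is an absolute constant $C_1$ with the following properties.

(a) Each $F_\pi$ is $C_1$-smooth. Any average $F$ of such functions has $F(0)-\inf F\le C_1T$.

(b) Changing one letter $a_j$ changes $F_\pi$ and $\nabla F_\pi$ by at most $C_1/\sqrt{\lambda_0}$ at every point.

(c) Suppose $\pi^1,\dots,\pi^n$ have the same letters, and $\frac1n\sum_i(1-\xi^i_\nu)^2\le\omega^2$ for every $\nu$. Then $F_{\pi^1},\dots,F_{\pi^n}$ satisfy Assumption 3 with $L=C_1$.

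*Proof.* Collect the terms of $G_\pi$ into $T$ *links*, where link $t$ involves only levels $t-1$ and $t$. The terms within a link act on orthogonal subspaces. So each link has a 3-Lipschitz gradient, and its value and gradient at $0$ have size at most 1.

Each level of $Z(x)-w$ has norm at most 2. The values and gradients of the links at this point are thus bounded by absolute constants. The Jacobian of $\rho$ is bounded and Lipschitz with absolute constants, and each level belongs to at most two links. This proves (a).

Changing one letter affects one link. By (3), it changes the linear map inside that link by at most $\sqrt{2/\lambda_0}$ in operator norm. This proves (b).

For (c), let $\pi$ have the same letters and all weights equal to 1. Put $E_i=\nabla(G_\pi-G_{\pi^i})=\sum_\nu(1-\xi_\nu^i)\nabla\psi_\nu$. Different relays act along orthogonal directions, so
$$\frac1n\sum_i\|E_i(z)-E_i(z')\|^2\le4\omega^2\|z-z'\|^2 .$$
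For the same reason, $\frac1n\sum_i\|E_i(Z(x)-w)_t\|^2\le C\omega^2$ for every level $t$. The chain rule, applied level by level, gives
$$\frac1n\sum_i\big\|\nabla(F_{\pi^i}-F_\pi)(x)-\nabla(F_{\pi^i}-F_\pi)(x')\big\|^2\le C\omega^2\|x-x'\|^2 .$$
A variance is at most the second moment about any fixed vector, so (c) follows. ∎

### B.4 What queries reveal

A *script* is a sequence of patterns $\pi_1,\dots,\pi_N$ with the following property: there are sets $W_1,\dots,W_D\subseteq\Sigma$, each of size $Q$, such that the $j$-th letter of every pattern lies in $W_j$.

A script defines sets of *known* nodes. Initially $\mathcal T_0$ contains only the root. Using the letters and weights of $\pi_s$, put
$$\mathcal T_s=\mathcal T_{s-1}\cup\{\nu a_{|\nu|+1}:\ \nu\in\mathcal T_{s-1}\text{ internal},\ \xi_\nu>0\}.$$
Let $V_s$ be the span of all keys $p_\mu^k$ with $\mu\in\mathcal T_s$ not the root, and let $\Pi_s$ be the orthogonal projection onto $V_s$. Let $\pi'_s$ be $\pi_s$ with all weights outside $\mathcal T_{s-1}$ set to zero.

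In the *ideal run* of the script, the $s$-th query is answered, whatever its index, with the value and gradient of
$$x\mapsto\tfrac12\|x\|^2-48\,G_{\pi'_s}(\Pi_sZ(x)-w).$$
Let $x^{(s)}$ be the $s$-th query point, and let $x^{(N+1)}$ be the output.

**Lemma 3.** Fix an algorithm and a finite set of scripts. There are $d$ and $U_1,\dots,U_T$ such that the coins are *good* with probability at least $15/16$. For good coins, the ideal run of every script in the set satisfies
$$\operatorname{dist}(Z(x^{(s)}),V_{s-1})<\delta'\qquad(1\le s\le N+1),\tag{5}$$
and its $s$-th reply is the exact value and gradient of $F_{\pi_s}$.

*Proof.* Draw the $U_t$ independently and uniformly. Let $d_*$ be the total dimension of the levels. For a fixed script and fixed coins, $x^{(s)}$ depends on the isometries only through their restriction to $V_{s-1}$. Given this restriction, each remaining orthonormal direction is mapped to a uniform unit vector in a subspace of dimension at least $d-d_*$. The expected squared distance in (5) is therefore at most $d_*/(d-d_*)$. Take $d$ large, apply Markov's inequality and a union bound, and fix isometries that do at least as well as the average.

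For the last claim, it suffices to show that
$$G_{\pi_s}(z-w)=G_{\pi'_s}(\Pi_sz-w)$$
on the open set where $\operatorname{dist}(z,V_{s-1})<\delta'$. We check each kind of term.

- For amplifiers, this is Lemma 1(b), since each node has at most $Q$ known children.
- A relay at $\nu\in\mathcal T_{s-1}$ with positive weight involves only vectors in $V_s$.
- A relay at $\nu\notin\mathcal T_{s-1}$ involves only vectors orthogonal to $V_{s-1}$. Its argument is at most $\sqrt2\delta'-\delta<0$, so it vanishes. ∎

Good coins work for all scripts in the set at once. The lemma therefore also applies when the script is chosen during the run, or in a way that depends on the isometries.

### B.5 Stationary points are deep

**Lemma 4.** Fix a script, with sets $W_j$, for which $\mathcal T_N$ contains no word of length $D$. Let $\pi^1,\dots,\pi^n$ be patterns whose $j$-th letters lie in $W_j$, and suppose $\frac1n\sum_i\xi^i_\nu\ge\frac12$ for every $\nu$. Put $F=\frac1n\sum_iF_{\pi^i}$. If $\operatorname{dist}(Z(x),V_N)<\delta'$, then $\|\nabla F(x)\|>\epsilon_0$.

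*Proof.* Suppose $\|\nabla F(x)\|\le\epsilon_0$. Put $G=\frac1n\sum_iG_{\pi^i}$ and $y=48\nabla G(Z(x)-w)$. Let $\mathcal K$ be the cone generated by the keys of all words whose $j$-th letter lies in $W_j$ for every $j$. By Lemma 1(b), and because relays at unknown nodes vanish, $y\in\mathcal K$. Also $\|y_t\|\le C$.

The $t$-th block of $\nabla F(x)$ is $x_t-D\rho(x_t)U_ty_t$. Hence $\|x_t\|\le C$ and $\|D\rho(x_t)^{-1}\|\le C$. With $s_t=\sqrt{1+\|x_t\|^2}$ we have $D\rho(x_t)^{-1}x_t=s_t^3x_t$, so
$$\|s_t^3x_t-U_ty_t\|\le C\epsilon_0 .$$
Define $z\in\mathcal K$ by $z_t=y_t/s_t^4$. Using $\|w\|\le\epsilon_0$ and the smoothness of the links, we get
$$\|\rho(x_t)-U_tz_t\|\le C\epsilon_0,\qquad\|s_t^3x_t-48\,U_t\nabla G(z)_t\|\le C\epsilon_0 .\tag{6}$$
Fix $\epsilon_0$ so that both right sides are at most $1/5$.

We show by induction that $\|z_t\|\ge1/2$ for all $t$. The root supplies the base case, with the convention $\|z_0\|=1$.

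First, the level-$t$ gradient of link $t$ at $z$ has norm at least $\|z_{t-1}\|/6$. For an amplifier link this is Lemma 1(c). For a relay link, (3) and the bound on the average weights give at least $\|z_{t-1}\|/(2\sqrt2)$. Link $t+1$ cannot reduce this norm, because all keys have nonnegative inner products. So $48\|\nabla G(z)_t\|\ge4$.

By (6), $s_t^3\|x_t\|\ge3$, which forces $\|x_t\|\ge1$. Then $\|z_t\|\ge1/\sqrt2-1/5\ge1/2$, completing the induction.

At the last level, (6) gives $\|Z(x)_T\|\ge3/10>\delta'$. But $V_N$ is orthogonal to that level, a contradiction. ∎

### B.6 Scaling

Given patterns $\pi^1,\dots,\pi^n$, put $r=2C_1\sqrt\varepsilon/(\epsilon_0L)$ and
$$f_i(x)=\frac{Lr^2}{C_1}F_{\pi^i}(x/r).$$
By Lemma 2(a), Assumptions 1 and 2 hold whenever
$$D(K+1)\le c\kappa .\tag{7}$$
Gradients are multiplied by $2\sqrt\varepsilon/\epsilon_0$, and values by an absolute multiple of $\varepsilon/L$. By Markov's inequality, a reliable algorithm outputs a point with $\|\nabla F\|\le\epsilon_0$ with probability at least $3/4$. From now on we work with the unscaled functions.

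## C Missing Proofs: The Lower Bounds

### C.1 Proof of Theorem 1

**Parameters.** Take $Q=2$. The alphabet consists of a symbol $*$ and all index strings of length at most $N$, each string being a single letter. Choose $K=O(b)$ so that $\lambda_0\ge1$ and, by Lemma 2(b), changing one letter stays within the errors allowed by Definition 1 after scaling. Choose an even $D\ge4$ satisfying (7), with $D\ge\kappa/(Cb)$. Put
$$\ell=\lceil4N/D\rceil,\qquad B=\frac{\omega^2nD}{8N}.$$
We may assume $B>2$, as otherwise the claim is trivial.

**The problem.** We will assign to each letter $h$ a set $Y(h)\subseteq[n]$ with $|Y(h)|\le\omega^2n/2$ and $Y(*)=\emptyset$. The pattern $\pi^i$ of component $i$ has all letters equal to $*$. Its weight is 1 at the root, and is $\mathbf 1[i\notin Y(h)]$ at every node ending in $h$. By Lemma 2(c), the scaled problem is admissible.

**The oracle.** We will cut the index sequence into *rounds*. Let $h_r$ be the string of all indices queried before round $r$. In round $r\le D/2$, the oracle answers a query to component $i$ using $\pi^i$ with the letter $a_{2r-1}$ replaced by $h_r$. In later rounds it uses $\pi^i$ itself.

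Only one letter is changed, so this is an $\eta$-oracle. The patterns used in a run form a script with $*\in W_j$ for all $j$. Before choosing the sets $Y(h)$, fix the isometries by applying Lemma 3 to all scripts with weights in $\{0,1\}$.

**Rounds and the sets $Y(h)$.** We define both by induction on $r$, using ideal replies. The rule resembles Tunstall's parsing in source coding.

Suppose $h$ starts round $r$, and the sets for its earlier rounds are defined. Provisionally continue the run in round $r$, giving weight zero to all nodes ending in $h$. This is well defined: ideal replies involve only the weights of known nodes, and every known node other than the root ends in one of $*,h_1,\dots,h_r$.

Call a nonempty continuation of $h$ *likely* if it has length less than $\ell$ and conditional probability at least $1/B$ in the provisional run. If $h$ has probability zero, no continuation is likely. Let $Y(h)$ be the set of last indices of likely continuations. There are at most $B$ likely continuations of each length, so
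$$|Y(h)|\le(\ell-1)B\le\omega^2n/2 .$$
Round $r$ ends with the first query after which the continuation of $h$ is not likely. For strings that do not start a round, set $Y(h)=\emptyset$.

Every index in a round, except possibly its terminating index, belongs to $Y(h)$. So the provisional replies are the actual ideal replies until the terminating index has been chosen. Let $P$ be the law of $I$ under ideal replies. We have shown that **every completed round either has length $\ell$ or has conditional $P$-probability less than $1/B$.**

**Progress.** We claim that all words known at the start of round $r\le D/2$ have length at most $2r-2$. This is true for $r=1$. During round $r$, every known word of length $2r-1$ ends in $h_r$. Such a word gains a child only through an index outside $Y(h_r)$, and that index terminates the round. So at the end of the round all known words have length at most $2r$, and before the end they have length at most $2r-1$. This proves the claim, and shows that a word of length $D$ becomes known only after $D/2$ completed rounds.

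Let $\mathcal L$ be the set of index sequences for which such a word becomes known. At most $N/\ell\le D/4$ rounds have length $\ell$. Multiplying the conditional probabilities of the other rounds gives
$$P(I)\le B^{-D/4}\qquad(I\in\mathcal L).$$

**Conclusion.** Let $P'$ be the law of $I$ under the actual oracle. For good coins the actual and ideal runs coincide. So $P$ and $P'$ are within total variation distance $1/16$. By Lemma 4 and reliability, $P'(\mathcal L)\ge3/4-1/16\ge5/8$. Fact 2 now gives
$$\mathsf H\ge\frac12\Big(\frac D4\log B-1\Big)\ge\frac D8\log\frac{\omega^2nD}{16N}.$$
Substituting $D\ge\kappa/(Cb)$ proves the theorem. ∎

### C.2 Proof of Theorem 3

Here the components themselves supply the labels. Since the sampling depends on the problem, we choose the problem as a fixed point. Topological arguments have been used for related questions on replicability in learning [14].

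**Parameters.** Take $\Sigma=[n]$, $Q=n$, and the least $K$ with $(3/2)^K\ge n+1$. Choose $D\ge1$ satisfying (7), with $D\ge\kappa/(C\log n)$.

Let $\mathcal X$ be the compact convex set of arrays $\xi=(\xi^i_\nu)$ with entries in $[0,1]$ and $\frac1n\sum_i\xi^i_\nu\ge\frac12$ for every internal $\nu$. In the problem indexed by $\xi$, component $i$ has weights $\xi^i_\nu$ and all letters equal to $i$. Let $P_\xi$ be the law of $I$ under the exact oracle.

Component values and gradients are Lipschitz in $\xi$, uniformly in the point, the dimension and the isometries. By Definition 3, $P_\xi$ is continuous in $\xi$. Moreover, there is an integer $m$, independent of the dimension and the isometries, such that rounding all entries of $\xi$ up to multiples of $1/m$ changes $P_\xi$ by at most $1/16$ in total variation. Fix the isometries by applying Lemma 3 to all scripts whose weights are multiples of $1/m$.

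**A fixed point.** Let $t(\nu,I)$ be the length of the shortest prefix of $I$ containing the word $\nu$ as a subsequence, or $\infty$ if there is none. Put
$$\ell=N/D,\qquad\vartheta=2\ell/n,\qquad \Phi_\xi(\nu)=\mathrm E_{I\sim P_\xi}\,e^{-t(\nu,I)/\ell}.$$
For fixed $I$ and $\nu$, the finite values among $t(\nu i,I)$, $i\in[n]$, are distinct integers exceeding $t(\nu,I)$. Therefore
$$\sum_i\Phi_\xi(\nu i)\le\frac{\Phi_\xi(\nu)}{e^{1/\ell}-1}\le\ell\,\Phi_\xi(\nu).$$
It follows that the continuous map
$$\xi^i_\nu\ \mapsto\ \Big(1-\frac{\Phi_\xi(\nu i)}{\vartheta\max\{\Phi_\xi(\nu),\vartheta^{|\nu|}\}}\Big)_+$$
sends $\mathcal X$ into itself. By Brouwer's theorem it has a fixed point $\xi$.

Call a word *open* if $\xi^i_\nu>0$ for each of its prefixes $\nu i$. Since $\Phi_\xi=1$ at the root, induction gives $\Phi_\xi(\nu)\le\vartheta^{|\nu|}$ for every open word.

Let $\mathcal L$ be the set of index sequences containing an open word of length $D$ as a subsequence. For $I\in\mathcal L$ we have $P_\xi(I)e^{-N/\ell}\le\vartheta^D$, that is,
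$$P_\xi(I)\le\Big(\frac{2eN}{nD}\Big)^D .$$

**Conclusion.** Round $\xi$ up to multiples of $1/m$. The result $\xi'$ lies in $\mathcal X$ and has the same open words. On the problem $\xi'$, every known word is an open subsequence of $I$. Lemmas 3 and 4 therefore give $P_{\xi'}(\mathcal L)\ge5/8$. By Fact 2,
$$\mathsf H\ge\frac D2\log\frac{nD}{4eN}.$$
Substituting $D\ge\kappa/(C\log n)$ proves the theorem. ∎

## D Missing Proofs: The Upper Bound

We prove Theorem 2. Put $\zeta=\eta\sqrt\varepsilon$. For a random sequence $v^0,\dots,v^{T-1}$, write $\|v\|_*^2=\sum_{t<T}\mathrm E\|v^t\|^2$. Split the error as
$$g^t-\nabla f(x^t)=e^t+r^t,\qquad e^t=g^{t_J}-\nabla f(x^{t_J}).$$

**Errors at the starts of blocks.** The batch $S_l$ is drawn after both of its evaluation points are determined. By Fact 1 and Assumption 3, the second moment of its sampling error is at most
$$\frac{2\omega^2L^2}{\tau_l}\,\mathrm E\|x^{t_{l+1}}-x^{t_l}\|^2\le\frac{\omega^2m_l}{2\tau_l}\sum_{s=t_l}^{t-1}\mathrm E\|g^s\|^2 .$$
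Summed over $t$, this is at most $4^{-l}\|g\|_*^2/256$. The oracle contributes at most $(2J+1)\zeta$ to each $e^t$. The triangle inequality gives
$$\|e\|_*\le\tfrac18\|g\|_*+(2J+1)\zeta\sqrt T.\tag{8}$$

**Errors inside a block.** Condition on the starting point $x$ and the starting estimator $g$ of a block, and number its steps $j=0,\dots,k-1$. Compare the iterates $x^j$ with the trajectory
$$\bar x^0=x,\qquad\bar x^{j+1}=\bar x^j-\frac{\bar g^j}{2L},\qquad \bar g^j=g+\nabla f(\bar x^j)-\nabla f(x),$$
which does not depend on $S$. Smoothness gives $\|\bar g^j\|\le(3/2)^j\|g\|$, and hence $L\|\bar x^j-x\|\le(3/2)^j\|g\|$.

Put $\mu=\omega\sqrt{2/\tau}\le n^{-1/4}/8$ and $u=\mu\|g\|+2\zeta$. Define
$$h_j=2\zeta+\|\nabla(f_S-f)(\bar x^j)-\nabla(f_S-f)(x)\|,\qquad d_j=L\|x^j-\bar x^j\|.$$
By Fact 1, $(\mathrm Eh_j^2)^{1/2}\le(3/2)^ju$. Both $f_S$ and $f$ are $L$-smooth, so
$$d_{j+1}\le\tfrac32d_j+\tfrac12h_j,\qquad\|r^j\|\le h_j+2d_j .$$
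Since $d_0=0$, we obtain
$$(\mathrm E\|r^j\|^2)^{1/2}\le\big((3/2)^j+j(3/2)^{j-1}\big)u\le3^ju .$$
Sum over steps and blocks, and use $3^k\le3\min\{n^{1/4},\eta^{-1/2}\}$. This gives
$$\|r\|_*\le3^k\big(\mu\|g\|_*+2\zeta\sqrt T\big)\le\tfrac38\|g\|_*+6\sqrt{\eta\varepsilon T}.\tag{9}$$

**Convergence.** We have $J=O(\log\log(4n))$. The hypothesis on $\eta$ therefore ensures $(2J+1)\eta+6\sqrt\eta\le1/2$. By (8) and (9),
$$\|e+r\|_*^2\le\tfrac12\|g\|_*^2+\tfrac12\varepsilon T .$$
Smoothness of $f$ gives
$$4L\big(f(x^{t+1})-f(x^t)\big)\le-\|\nabla f(x^t)\|^2-\tfrac12\|g^t\|^2+\|g^t-\nabla f(x^t)\|^2 .$$
Summing over $t$,
$$\frac1T\sum_{t<T}\mathrm E\|\nabla f(x^t)\|^2\le\frac{4L\Delta}T+\frac\varepsilon2\le\varepsilon .$$

**Queries.** The number of queries is at most
$$n\lceil T/M\rceil+2\tau T+2T\sum_{l<J}\frac{\tau_l}{m_{l+1}} .$$
For $l<J$, the definition of $m_l$ gives $m_l^2/m_{l+1}\le16\cdot8^{-l}M$. Also $m_0,\dots,m_J$ are distinct powers of two. The last sum is therefore $O(1+\omega^2M)=O(\omega\sqrt n)$. Since $n/M\le\omega\sqrt n$, we obtain (2).

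**Random bits.** Every batch has size at most $513n$, so Fact 1 applies. The number of batches is at most
$$\lceil T/k\rceil+\sum_{l<J}\frac T{m_{l+1}}\le1+\frac{3T}k .$$
The batches and the choice of the output thus use $O((1+T/k)\log n)$ expected coin tosses. Finally, $k\ge c\min\{b,\log n\}$. ∎
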